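\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\begin{document}

\title{A Mean Value Proof of the Convergence of SAMPLe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sharpness-aware optimizers help learned prompts in Vision-Language Models (VLMs) transfer to unseen data. For one such optimizer, SAMPLe, Rajoli et al.\ bound the average squared gradient norm by $\mathcal{O}(\log T/\sqrt{T})$. Their proof, like the shorter arguments available for inexact gradient methods, starts from the descent lemma and must then handle a curvature error and a perturbation error separately. We give a proof that needs no such split. The mean value theorem supplies a point on each step, and expanding two squares compares the gradient there with the two gradients that SAMPLe evaluates. The resulting inequality telescopes from the first iteration, whatever the learning rate. It proves the theorem under the original assumptions, with an explicit constant and without the logarithm.
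\end{abstract}

\section{Introduction}
\label{sec:intro}

Prompt learning adapts a frozen VLM by training a few input vectors, and these vectors overfit easily. Rajoli et al.~\cite{sample} counter this with SAMPLe, a variant of Sharpness-Aware Minimization (SAM)~\cite{sam} that combines the gradient at the current point with the gradient at a perturbed point. Their Theorem~1 says that the perturbation does not prevent convergence. If gradients are bounded and Lipschitz, and the learning rate and both radii decay as $1/\sqrt{t}$, then the average squared gradient norm over $T$ iterations is $\mathcal{O}(\log T/\sqrt{T})$.

The usual proof of such a theorem expands the loss around the current point. This creates two errors: the loss is not linear along the step, and the step is not along the gradient. Each error needs its own treatment. The shortest known treatment absorbs the first error by taking a small learning rate, but the theorem of~\cite{sample} allows any initial learning rate.

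We instead take as reference the point at which the mean value theorem gives the change in loss exactly. There is then no remainder to absorb. All that matters is that this point lies within $\mathcal{O}(1/\sqrt{t})$ of the two points where gradients are evaluated.

This note contributes the following:
\begin{itemize}
\item A proof of the convergence theorem of SAMPLe that uses no descent lemma, no estimate of the moving average, and no separate initial phase (Theorem~\ref{thm:main}). It gives $\mathcal{O}(1/\sqrt{T})$ at both the current and the perturbed points.
\item Two supplements, not needed for that proof, which establish the original rate under mini-batch sampling and for an objective that changes with $t$ (Propositions~\ref{prop:batch} and~\ref{prop:moving}). The proof in~\cite{sample} takes no expectations and treats the objective as a fixed function.
\end{itemize}

\section{Related Work}
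\label{sec:related}

\textbf{SAM}~\cite{sam} evaluates the gradient after a short ascent step. SAMPLe builds on the two-term objective of SAGM~\cite{sagm} and the batch-specific gradient of F-SAM~\cite{fsam}. Rates of order $\log T/\sqrt{T}$ with decaying radii were proved earlier, in stochastic settings, by Zhuang et al.~\cite{gsam} and Mi et al.~\cite{ssam}.

\noindent\textbf{Inexact gradient methods}~\cite{bt} cover many SAM variants at once. Khanh et al.~\cite{khanh} develop this view and show that the direction of the perturbation can be ignored, as we do here. The closest precedents for our proof are the perturbed descent inequalities of Ajalloeian and Stich~\cite[Sec.~4.1]{biased} and Adly and Le~\cite[Lemma~1]{adly}. From them we take the device of expanding a square so that the error enters quadratically. This device is what removes the logarithm, so our contribution is the simpler argument rather than the rate. Sec.~\ref{sec:compare} compares the proofs.

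\noindent\textbf{Exact formulas for the change in loss} replace Taylor bounds in the nonsmooth analyses of Zhang et al.~\cite{zhang} and Cutkosky et al.~\cite{cmo}, whose algorithms query a gradient at a random point of the step. Our intermediate point occurs only in the proof. Lemma~\ref{lem:mv} can also be viewed as a discrete form of the computation behind De Giorgi's energy-dissipation description of gradient flows~\cite{ags}.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{The Perturbed Point:}
Let $L\colon\mathbb{R}^d\to[0,\infty)$ be the training loss, and let $g_t$ be the full or mini-batch gradient of $L$ at the iterate $\theta_t$. SAMPLe maintains the moving average $m_t=\lambda m_{t-1}+(1-\lambda)g_t$. With $\xi_t=\cos(m_t,g_t)$ and $\sigma_t=\|g_t\|/\|m_t\|$, it forms
\begin{equation}
\hat\theta_t=\theta_t+\rho_t\frac{g_t}{\|g_t\|}-\alpha_t b_t,
\qquad
b_t=g_t-\xi_t\sigma_t m_t=g_t-\frac{\langle g_t,m_t\rangle}{\|m_t\|^2}\,m_t .
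\label{eq:hat}
\end{equation}
A quotient with zero denominator is read as zero. For $t\ge1$ the schedules are
\begin{equation}
\eta_t=\frac{\eta_0}{\sqrt t},\qquad
\rho_t=\frac{\rho_0}{\sqrt t},\qquad
\alpha_t=\frac{\alpha_0}{\sqrt t},
\label{eq:sched}
\end{equation}
where $\eta_0>0$ and $\rho_0,\alpha_0\ge0$ are arbitrary. The appendix of~\cite{sample} sums the term $b_t$ over the $N$ training samples, which amounts to replacing $\alpha_0$ by $N\alpha_0$.

\noindent\textbf{The Update:}
The SAMPLe objective is $\mathcal{L}(\theta_t)=L(\theta_t)+L(\hat\theta_t)$. The proof in~\cite{sample} analyzes the recursion
\begin{equation}
\theta_{t+1}=\theta_t-\eta_t\bigl(\nabla f(\theta_t)+\nabla f(\hat\theta_t)\bigr)
\label{eq:update}
\end{equation}
with $f=\mathcal{L}$, while Algorithm~1 there writes the step as $-\eta_t\nabla\mathcal{L}(\theta_t)$. We study Eq.~\eqref{eq:update} for an arbitrary differentiable $f\colon\mathbb{R}^d\to[0,\infty)$, which covers both forms (Sec.~\ref{sec:conv}).

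\section{The Mean Value Argument}
\label{sec:method}

\subsection{One-Step Analysis:}
For some point $z_t$ between $\theta_t$ and $\theta_{t+1}$,
\[
f(\theta_t)-f(\theta_{t+1})
=\eta_t\langle\nabla f(z_t),\nabla f(\theta_t)\rangle
+\eta_t\langle\nabla f(z_t),\nabla f(\hat\theta_t)\rangle .
\]
Each inner product pairs the gradients at two points that are $\mathcal{O}(1/\sqrt t)$ apart. Since $2\langle a,u\rangle\ge\|u\|^2-\|u-a\|^2$, each is at least half a squared gradient norm, up to an error $\mathcal{O}(1/t)$. After multiplication by $\eta_t$ the errors are summable. Appendix~\ref{app:proof} records this argument with its constants.

\subsection{Convergence of SAMPLe:}
\label{sec:conv}
We work under two conditions:
\begin{itemize}
\item[(i)] $\|\nabla f(\theta_t)\|\le G$ and $\|g_t\|\le G$ for all $t$;
\item[(ii)] $\|\nabla f(\theta)-\nabla f(\theta')\|\le K\|\theta-\theta'\|$ for all $\theta,\theta'$.
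\end{itemize}
These are the assumptions of~\cite{sample}, with $G=\nabla\mathcal{L}_{\max}$. The bound on $g_t$ enters there through Lemma~1 and the relation $\nabla L_{\max}\le\nabla\mathcal{L}_{\max}$. Nonnegativity of the loss is used there in the telescoping step.

Theorem~\ref{thm:main} in Appendix~\ref{app:proof} gives
\begin{equation}
\frac1T\sum_{t=1}^T\Bigl(\|\nabla f(\theta_t)\|^2+\|\nabla f(\hat\theta_t)\|^2\Bigr)
=\mathcal{O}\!\left(\frac1{\sqrt T}\right).
\label{eq:rate}
\end{equation}
Taking $f=\mathcal{L}$ and dropping the second term yields Theorem~1 of~\cite{sample}:
\begin{equation}
\frac1T\sum_{t=1}^T\|\nabla\mathcal{L}(\theta_t)\|^2
=\mathcal{O}\!\left(\frac{\log T}{\sqrt T}\right).
\label{eq:orig}
\end{equation}
Eq.~\eqref{eq:orig} also follows for the step $-\eta_t\nabla\mathcal{L}(\theta_t)$. If $\mathcal{L}$ is regarded as a fixed function, this step is Eq.~\eqref{eq:update} with $f=\mathcal{L}$, $\hat\theta_t=\theta_t$, and $\eta_0$ halved. If $\nabla\mathcal{L}(\theta_t)$ means $\nabla L(\theta_t)+\nabla L(\hat\theta_t)$, as is customary for SAM, take $f=L$ in (i) and (ii) and use $\|u+w\|^2\le2\|u\|^2+2\|w\|^2$.

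\section{Comparison with Existing Proofs}
\label{sec:compare}

\noindent\textbf{The Original Proof:}
Rajoli et al.\ first bound $m_t$ by a geometric series. They then apply the descent lemma,
\[
f(\theta')\le f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle+\tfrac K2\|\theta'-\theta\|^2,
\]
which is obtained by integrating condition (ii) along a segment. They estimate its quadratic term and a perturbation term separately. Both estimates are of order $1/t$, and summing them produces the logarithm.

\noindent\textbf{The Perturbed Descent Proof:}
The shortest alternative we know adapts~\cite{adly,biased}. The descent lemma and an expansion of $\|q-\nabla f(\theta)\|^2$ give, for $0<h\le1/K$,
\begin{equation}
f(\theta-hq)\le f(\theta)-\tfrac h2\|\nabla f(\theta)\|^2+\tfrac h2\|q-\nabla f(\theta)\|^2 .
\label{eq:known}
\end{equation}
The restriction on $h$ is necessary: for $f(\theta)=K\theta^2/2$ and $q=f'(\theta)\neq0$, Eq.~\eqref{eq:known} fails whenever $h>1/K$. For SAMPLe, $q$ is the mean of the two gradients and $h=2\eta_t$, so the inequality applies only once $t\ge4K^2\eta_0^2$. One must split the sum at that time and treat the earlier terms separately. An explicit constant also requires a bound on the loss at the splitting time.

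\noindent\textbf{The Present Proof:}
Lemma~\ref{lem:mv} replaces both the descent lemma and Eq.~\eqref{eq:known}. Its proof takes two sentences, and it holds for every differentiable function and every step size. The integration, the absorption of the curvature term, and the splitting of the sum all disappear. In exchange we need a one-line bound on the length of a step. Table~\ref{tab:compare} lists the ingredients.

\begin{table}[t]
\centering
\caption{Ingredients of three proofs of Eq.~\eqref{eq:orig}.}
\label{tab:compare}
\small
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccc}
\toprule
 & Original~\cite{sample} & Via~\cite{adly,biased} & This note\\
\midrule
Bound on the moving average & yes & no & no\\
Descent lemma & yes & yes & no\\
Curvature term to bound or absorb & yes & yes & no\\
Separate initial phase & no & yes & no\\
Bound on the length of every step & yes & no & yes\\
\midrule
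Rate obtained & $\log T/\sqrt T$ & $1/\sqrt T$ & $1/\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
SAMPLe converges because both of its gradients are evaluated close to a mean value point of the step. Measuring the error from that point gives one inequality, valid at every iteration, whose sum is the theorem. The argument uses only the length of the perturbation, so it says nothing about the effect of its direction on generalization.

\section{Appendix}
Sec.~\ref{app:proof} contains the complete proof of the main theorem. The two subsections after it treat settings that the proof in~\cite{sample} does not address.

\subsection{Proof of Theorem 1}
\label{app:proof}

\begin{lemma}
\label{lem:mv}
Let $f\colon\mathbb{R}^d\to\mathbb{R}$ be differentiable, let $\eta>0$, and let $\theta'=\theta-\eta(u+w)$. Then some point $z$ of the segment $[\theta,\theta']$ satisfies
\[
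\|u\|^2+\|w\|^2\le\frac2\eta\bigl(f(\theta)-f(\theta')\bigr)
+\|u-\nabla f(z)\|^2+\|w-\nabla f(z)\|^2 .
\]
\end{lemma}

\noindent\textit{\textbf{Proof:}}
The mean value theorem gives $z\in[\theta,\theta']$ with $f(\theta)-f(\theta')=\eta\langle\nabla f(z),u+w\rangle$. Expanding the squares shows that the right side equals $\|u\|^2+\|w\|^2+2\|\nabla f(z)\|^2$. \qed

\begin{theorem}
\label{thm:main}
Let $f\colon\mathbb{R}^d\to[0,\infty)$ be differentiable, let the iterates follow Eqs.~\eqref{eq:hat}--\eqref{eq:update}, and assume conditions (i) and (ii). Put
\[
r=\rho_0+\alpha_0G,\qquad V=2G+Kr,\qquad R=r+\eta_0V .
\]
Then for every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\Bigl(\|\nabla f(\theta_t)\|^2+\|\nabla f(\hat\theta_t)\|^2\Bigr)
\le\frac{2f(\theta_1)/\eta_0+6K^2R^2}{\sqrt T}.
\]
\end{theorem}

\noindent\textit{\textbf{Proof:}}
Since $b_t$ is an orthogonal projection of $g_t$, we have $\|\hat\theta_t-\theta_t\|\le r/\sqrt t$.\footnote{This bound is also stated in Sec.~4.2 of~\cite{sample}, for a different purpose.} Hence $\|\nabla f(\hat\theta_t)\|\le G+Kr$ and $\|\theta_{t+1}-\theta_t\|\le\eta_tV$. Every point of $[\theta_t,\theta_{t+1}]$ is therefore within $R/\sqrt t$ of both $\theta_t$ and $\hat\theta_t$.

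Let $S_t$ denote the summand in the theorem. Lemma~\ref{lem:mv} with $u=\nabla f(\theta_t)$ and $w=\nabla f(\hat\theta_t)$, followed by (ii), gives
\[
S_t\le\frac{2\sqrt t}{\eta_0}\bigl(f(\theta_t)-f(\theta_{t+1})\bigr)+\frac{2K^2R^2}{t}.
\]
Divide by $\sqrt t$ and sum. Since $f\ge0$ and $\sum_{t\ge1}t^{-3/2}\le3$,
\[
\frac1{\sqrt T}\sum_{t=1}^TS_t\le\sum_{t=1}^T\frac{S_t}{\sqrt t}
\le\frac{2f(\theta_1)}{\eta_0}+6K^2R^2 .
\]
Dividing by $\sqrt T$ completes the proof. \qed

\subsection{Robustness to Mini-Batch Sampling}
Under sampling, the conclusion must concern the full gradient. Indeed, for batches of size one drawn from the two losses $\log(1+e^{\theta})$ and $\log(1+e^{-\theta})$, the two derivatives have absolute values summing to $1$, so $\mathbb{E}\|g_t\|^2\ge1/4$ for all $t$. The proof below is the standard stochastic argument (cf.~\cite{ssam,gsam}), with the mean value theorem in place of the descent lemma.

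\begin{proposition}
\label{prop:batch}
Let $L\ge0$ be the mean of $N$ sample losses, and suppose that every mini-batch mean $L_{\mathcal B}$ has a $K$-Lipschitz gradient. Fix $\theta_1$, and draw batches $\mathcal B_t$ of a fixed size uniformly and independently. With Eqs.~\eqref{eq:hat} and~\eqref{eq:sched}, set
\[
g_t=\nabla L_{\mathcal B_t}(\theta_t),\qquad
v_t=g_t+\nabla L_{\mathcal B_t}(\hat\theta_t),\qquad
\theta_{t+1}=\theta_t-\eta_tv_t .
\]
If $\|g_t\|\le G$ almost surely for all $t$, then, with $r$ and $V$ as in Theorem~\ref{thm:main},
\[
\frac1T\sum_{t=1}^T\mathbb{E}\|\nabla L(\theta_t)\|^2
\le\frac{L(\theta_1)/\eta_0+K(Gr+\eta_0V^2)(1+\log T)}{2\sqrt T}.
\]
\end{proposition}

\noindent\textit{\textbf{Proof:}}
Averaging over batches shows that $\nabla L$ is $K$-Lipschitz and that $\nabla L(\theta_t)$ is the mean of $g_t$ given the earlier batches. In particular, $\|\nabla L(\theta_t)\|\le G$. As before, $\|\hat\theta_t-\theta_t\|\le r/\sqrt t$, so $\|v_t-2g_t\|\le Kr/\sqrt t$ and $\|v_t\|\le V$. For a mean value point $z_t\in[\theta_t,\theta_{t+1}]$,
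\begin{align*}
\frac{L(\theta_t)-L(\theta_{t+1})}{\eta_t}=\langle\nabla L(z_t),v_t\rangle
&\ge\langle\nabla L(\theta_t),v_t\rangle-K\eta_tV^2\\
&\ge2\langle\nabla L(\theta_t),g_t\rangle-\frac{K(Gr+\eta_0V^2)}{\sqrt t}.
\end{align*}
The last inner product has expectation $\mathbb{E}\|\nabla L(\theta_t)\|^2$. Take expectations, divide by $\sqrt t$, and sum as in Theorem~\ref{thm:main}, using $\sum_{t\le T}1/t\le1+\log T$. \qed

\subsection{Robustness to a Time-Dependent Objective}
Taken literally, the SAMPLe objective changes with $\rho_t$, $\alpha_t$, and $m_t$. With full gradients it has the form
\begin{equation}
\mathcal{L}_t(\theta)=L(\theta)+L\bigl(\theta+\delta_t(\theta)\bigr),\qquad
\|\delta_t(\theta)\|\le\rho_t+\alpha_t\max\{G,\|\nabla L(\theta)\|\},
\label{eq:moving}
\end{equation}
whether the perturbation $\delta_t$ is frozen at $\theta_t$ or recomputed at $\theta$. Eq.~\eqref{eq:orig} remains true when condition (ii) is imposed only on the functions $\mathcal{L}_t$. The extra ingredient is Landau's argument~\cite{landau} that a small smooth function has a small gradient.

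\begin{proposition}
\label{prop:moving}
Let $L\ge0$ be differentiable, use the schedules in Eq.~\eqref{eq:sched}, and suppose that every $\mathcal{L}_t$ in Eq.~\eqref{eq:moving} has a $K$-Lipschitz gradient. Let $v_t=\nabla\mathcal{L}_t(\theta_t)$ and $\theta_{t+1}=\theta_t-\eta_tv_t$. If $\|v_t\|\le G$ and $\|\nabla L(\theta_t)\|\le G$ for all $t$, then
\[
\frac1T\sum_{t=1}^T\|\nabla\mathcal{L}_t(\theta_t)\|^2
\le\frac{4L(\theta_1)/\eta_0+C^2(1+\log T)}{\sqrt T},
\]
where $C$ depends only on $G$, $K$, $\eta_0$, $\rho_0$, and $\alpha_0$.
\end{proposition}

\noindent\textit{\textbf{Proof:}}
For a unit vector $e$ and $s>0$, the mean value theorem applied to $s\mapsto\mathcal{L}_t(x+se)-\mathcal{L}_t(y+se)$ gives
\[
|\mathcal{L}_t(x+se)-\mathcal{L}_t(x)-\mathcal{L}_t(y+se)+\mathcal{L}_t(y)|\le Ks\|x-y\| .
\]
By Eq.~\eqref{eq:moving}, $\mathcal{L}_t\to2L$ pointwise. Letting $t\to\infty$, dividing by $s$, and letting $s\to0$ shows that $2\nabla L$ is $K$-Lipschitz. Thus $h_t=\mathcal{L}_t-2L$ has a $2K$-Lipschitz gradient.

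Put $r'=\rho_0+\alpha_0(G+K)$ and $c=(G+K+Kr')r'$. If $\|\theta-\theta_t\|\le1$, then $\|\nabla L(\theta)\|\le G+K$, so $\|\delta_t(\theta)\|\le r'/\sqrt t$ and
\[
|h_t(\theta)|=|L(\theta+\delta_t(\theta))-L(\theta)|\le c/\sqrt t .
\]
With $s=t^{-1/4}\le1$, the mean value theorem now gives, for every unit vector $e$,
\[
|\langle\nabla h_t(\theta_t),e\rangle|
\le\frac{|h_t(\theta_t+se)-h_t(\theta_t)|}{s}+2Ks\le2(c+K)\,t^{-1/4}.
\]
Since $\nabla h_t(\theta_t)=v_t-2\nabla L(\theta_t)$, every $z\in[\theta_t,\theta_{t+1}]$ satisfies $\|v_t-2\nabla L(z)\|\le Ct^{-1/4}$, where $C=2(c+K)+K\eta_0G$. Lemma~\ref{lem:mv} with $f=L$ and $u=w=v_t/2$ yields
\[
\|v_t\|^2\le\frac{4\sqrt t}{\eta_0}\bigl(L(\theta_t)-L(\theta_{t+1})\bigr)+\frac{C^2}{\sqrt t}.
\]
Divide by $\sqrt t$ and sum as in Proposition~\ref{prop:batch}. \qed

\end{document}
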